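# ON THE ASYMPTOTIC BERRY–ESSEEN CONSTANT OF LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

Loh (1996) bounded the error in the normal approximation to a Latin hypercube sample mean by $C_{d,p}\beta_3$ for large samples. Here $\beta_3$ is a Lyapunov ratio, and $C_{d,p}$ is an unspecified function of the numbers $d$ of inputs and $p$ of outputs. We ask how small $C_{d,p}$ can be when the error is measured over convex sets and the integrand is fixed, with finite third moments and a nondegenerate nonadditive part. For every $d\ge2$, the infimum is $\sqrt{8/\pi}$ if $p=1$ and $\sqrt{2/\pi}$ if $p\ge3$. For $p=2$ we show only that it lies between $\sqrt{2/\pi}$ and $1.14$. For continuous integrands it is $(1+2e^{-3/2})/(6\sqrt{2\pi})=0.0961\ldots$ for all $d\ge2$ and $p\ge1$.

**1. Introduction.** A Latin hypercube sample [McKay, Beckman and Conover (1979)] places one point in each of $n$ strata of every input. To define it, let:

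1. $\sigma_1,\dots,\sigma_d$ be uniform random permutations of $\{1,\dots,n\}$;
2. $Z_{jk}$ be uniform on $((k-1)/n,k/n]$, for $1\le j\le d$ and $1\le k\le n$;
3. all of these be independent.

The sample consists of the points $X_i=(Z_{1,\sigma_1(i)},\dots,Z_{d,\sigma_d(i)})$. The integral $\mu$ of $f:[0,1]^d\to\mathbb R^p$ is estimated by $\hat\mu_n=n^{-1}\sum_if(X_i)$, whose covariance matrix is denoted by $\Sigma_{\rm lhs}$.

We regard functions on the cube as random variables under Lebesgue measure. Let $\Pi$ be the orthogonal projection onto sums of functions of one input. Let $\Pi_n$ be the projection onto those sums whose terms are constant on strata. Put $R=f-\Pi f$ and $M=ERR'$. Call $f$ *admissible* if $E\|f\|^3<\infty$ and $M$ is nonsingular, which requires $d\ge2$. Define

$$\Delta_n=\sup_K\big|P\{\Sigma_{\rm lhs}^{-1/2}(\hat\mu_n-\mu)\in K\}-\Phi_p(K)\big|,\qquad \beta_3=n^{-2}E\|\Sigma_{\rm lhs}^{-1/2}(f-\Pi_nf)\|^3,$$

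where $K$ runs over measurable convex sets and $\Phi_p$ is the standard normal law. Extending work of Stein (1987) and Owen (1992), Loh (1996, Theorems 1 and 2) proved for admissible $f$ that $n\Sigma_{\rm lhs}\to M$ and that

$$\Delta_n\le C_{d,p}\,\beta_3\qquad\text{for all sufficiently large }n.\tag{1}$$

When the threshold for $n$ may depend on $f$, the infimum of the constants allowed in (1) is

$$C^*_{d,p}=\sup_{f\ \rm admissible}\ \limsup_{n\to\infty}\Delta_n/\beta_3 .$$

This paper evaluates $C^*_{d,p}$ for all $d\ge2$ and all $p\ne2$.

Such questions go back to Esseen (1956), who treated half-lines and i.i.d. real summands. The closest earlier result is that of Dinev and Mattner (2012), who found the i.i.d. constant for intervals to be $\sqrt{2/\pi}$. Our answer for $p=1$ is exactly twice theirs. For independent vectors and convex sets, Bentkus (2003) and Raič (2019) gave bounds whose constants grow like $p^{1/4}$.

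For $d=2$, (1) is a combinatorial central limit theorem of the kind studied by Bolthausen (1984) and Bolthausen and Götze (1993). Explicit constants for its univariate version are given by Chen and Fang (2015) and Roos (2022), and the latter reports the value 90 obtained by Thành. Schneller (1989) derived Edgeworth expansions under smoothness conditions. Mattner and Schulz (2018) computed the exact error for symmetric hypergeometric laws, which underlie our example for $p=1$. Our constants are asymptotic, so they do not replace bounds that hold for every $n$.

Section 2 states the results and deduces them from two propositions. Section 3 proves the first of these, a pair of moment inequalities for $R$ that are uniform in $d$. They are analogues of the inequality of von Mises (1939) for lattice laws and of its refinements [see Shevtsova (2012)]. Section 4 proves the second, which shows that lattice effects of order $n^{-1/2}$ come only from the flat faces of a convex set. Three technical lemmas are left to the Appendix.

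Throughout, $c$ and $c'$ are positive constants that do not depend on $n$. We write $\varphi_p$ for the density of $\Phi_p$, $\varphi=\varphi_1$, $\|\cdot\|_q$ for the $L^q$ norm and $\hat v(t)=\int e^{it'z}v(z)\,dz$.

**2. The optimal constants.** Put $s^*=(1+2e^{-3/2})/6=0.2410\ldots$.

THEOREM 1. *Let $d\ge2$. Then*

$$C^*_{d,1}=\sqrt{8/\pi},\qquad C^*_{d,p}=\sqrt{2/\pi}\quad\forall p\ge3,\qquad \sqrt{2/\pi}\le C^*_{d,2}\le1.14 .$$

THEOREM 2. *Let $d\ge2$ and $p\ge1$. The supremum of $\limsup_n\Delta_n/\beta_3$ over continuous admissible $f$ is $s^*/\sqrt{2\pi}$.*

REMARK. Thus (1) holds with the constant $1.6$ for all $d$ and $p$, and it fails with $1.59$ for $p=1$ and every $d\ge2$. We have not been able to decide whether $C^*_{d,2}=\sqrt{2/\pi}$.

Since $f-\Pi_nf\to R$ in $L^3$, we have

$$\sqrt n\,\beta_3\to\beta:=E\|M^{-1/2}R\|^3\ge p^{3/2}.$$

Both $\Delta_n$ and $\beta_3$ are affine invariant. Except in the examples, we therefore assume that $\mu=0$ and $M=I$.

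For $x,y\in[0,1]^d$, let $x^j,y^j$ be the points obtained by exchanging their $j$th coordinates, and set

$$D_j(x,y)=f(x)+f(y)-f(x^j)-f(y^j).$$

Let $\mathscr D$ be the union of the supports of the laws of $D_1,\dots,D_d$, and let

$$L=\{t\in\mathbb R^p:\ t'D\in2\pi\mathbb Z\ \ \forall D\in\mathscr D\}.$$

Then $t\in L$ if and only if $e^{it'f}$ is almost everywhere a product $\prod_jg_j(x_j)$ with $|g_j|=1$. Sufficiency is clear. For necessity, fixing a generic $y$ writes $e^{it'f}$ as a function $g_j(x_j)$ times a function of the other inputs. Hence $e^{it'f}/\prod_jg_j$ depends on no input.

In the same way, $t'\mathscr D=\{0\}$ makes $t'f$ additive, which forces $t=0$. So $\mathscr D$ spans $\mathbb R^p$, and $L$ is a discrete group. For a unit vector $\nu$, define the *span*

$$h(\nu)=2\pi/\min\{t>0:t\nu\in L\},$$

with $h(\nu)=0$ if there is no such $t$.

PROPOSITION 1. *Let $\nu$ be a unit vector and $b=E|\nu'R|^3$. Then*

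$$h(\nu)\le4b\qquad\text{and}\qquad h(\nu)\le2b+10/3 .$$

For a nonempty compact convex set $K$, let $F_\nu$ be the face of $K$ on which $\nu'w$ is largest. For unit vectors $\nu$ and $\theta$, put

$$a_\nu=\frac1{2\varphi(0)}\int_{F_\nu}\varphi_p\,d\mathcal H^{p-1},\qquad s(\theta)=\frac1{6\varphi(0)}\Big|\int_K(\theta'\nabla)^3\varphi_p\Big|,$$

where $\mathcal H^{p-1}$ is Hausdorff measure. At most countably many $a_\nu$ are nonzero.

PROPOSITION 2. *With suprema taken over such sets $K$,*

$$\limsup_n\sqrt n\,\Delta_n\le\varphi(0)\sup_K\Psi(K),\qquad \Psi(K)=\sum_\nu a_\nu h(\nu)+E\big[\|R\|^3s(R/\|R\|)\big].$$

*If $L=\{0\}$, then $\sqrt n\,\Delta_n\to\frac16\sup_K|E\int_K(R'\nabla)^3\varphi_p|$.*

PROOF OF THEOREM 1. *Lower bounds.* For $0<\vartheta<1$, let the first component of $f$ be the indicator of $\{x_1\le1/2,\ |x_2-1/2|\le\vartheta/2\}$. Its remainder $R_1$ has variance $\sigma^2=\vartheta(1-\vartheta)/4$, and

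$$b:=E|R_1/\sigma|^3=\{\vartheta^2+(1-\vartheta)^2\}/(2\sigma).$$

Let the other components be

$$2\sin(2\pi kx_1)\sin(2\pi kx_2),\qquad1\le k\le p-1.\tag{2}$$

These are orthonormal, and they are orthogonal to $R_1$ and to all additive functions.

The first coordinate of $n\hat\mu_n$ is integer valued and, by (1), asymptotically normal with variance $n\sigma^2$. Count the integers within $\varepsilon\sigma\sqrt n$ of its mean and let $\varepsilon\to0$. This shows that it has an atom of mass at least $(\varphi(0)-o(1))/(\sigma\sqrt n)$. A hyperplane is a convex set of normal measure zero, so

$$\liminf_n\sqrt n\,\Delta_n\ge\frac{2\varphi(0)\,b}{\vartheta^2+(1-\vartheta)^2}.$$

For $p=1$, the choice $\vartheta=1/2$ gives $C^*_{d,1}\ge4\varphi(0)=\sqrt{8/\pi}$. For general $p$, let $\vartheta\to0$. Then $b\to\infty$, so $\beta/b\to1$ by Minkowski's inequality. Hence $C^*_{d,p}\ge2\varphi(0)=\sqrt{2/\pi}$.

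*Upper bounds.* Fix $K$. We first show that, for every unit vector $\theta$,

$$\sum_\nu a_\nu|\nu'\theta|+s(\theta)\le1,\qquad s(\theta)\le s^*.\tag{3}$$

For $y$ in the projection of $K$ on $\theta^\perp$, write $\{t:y+t\theta\in K\}=[\alpha(y),\omega(y)]$. The faces with $\nu'\theta>0$ lie in the graph of $\omega$, and their projections overlap in null sets. The same holds for $\alpha$ and the faces with $\nu'\theta<0$. So $\varphi(0)$ times the first expression in (3) is at most

$$\int\Big\{\frac{\varphi(\alpha)+\varphi(\omega)}2+\frac{|\varphi''(\omega)-\varphi''(\alpha)|}6\Big\}\varphi_{p-1}(y)\,dy .$$

As in Dinev and Mattner (2012), the term in braces is at most $\varphi(0)$, because $3\varphi-\varphi''\le4\varphi(0)$ and $3\varphi+\varphi''\le2\varphi(0)$. The second part of (3) holds because $\varphi''$ has range $[-\varphi(0),2e^{-3/2}\varphi(0)]$.

For $p=1$, Proposition 1 and (3) give $\Psi(K)\le4\beta$, as required.

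For $p\ge2$, put $B=\sum_\nu a_\nu\nu\nu'$, $A=\operatorname{tr}B=\sum_\nu a_\nu$ and $v=1-\theta'B\theta$. By (3), $0\le v\le1$ and

$$2\sum_\nu a_\nu|\nu'\theta|^3+s(\theta)\le2(1-v)+\min(v,s^*)\le2-(2-s^*)v^{3/2}.$$

The last inequality holds on $[0,s^*]$ because $s^*<1/4$. It also holds at $v=1$, and hence on $[s^*,1]$ by convexity. Take $\theta=R/\|R\|$, multiply by $\|R\|^3$ and use Proposition 1 and Jensen's inequality. This gives

$$\begin{aligned}\Psi(K)&\le2\beta+\tfrac{10}3A-(2-s^*)E\{R'(I-B)R\}^{3/2}\\&\le2\beta+\tfrac{10}3A-1.758\,(p-A)^{3/2}.\end{aligned}\tag{4}$$

Raič (2019, Theorem 1.2) proved that every convex set $K\subset\mathbb R^p$ satisfies

$$\int_{\partial K}\varphi_p\,d\mathcal H^{p-1}\le\sqrt{2/\pi}+0.59\,(p^{1/4}-1).$$

Hence $A\le1+0.74(p^{1/4}-1)$ when $K$ has interior points. Otherwise $A\le1$ directly.

For $p=3$ we get $A\le1.234$, so the last two terms of (4) total at most $4.114-4.125<0$. For $p>3$ we have $A\le1.234\,p/3$. The two numbers are then multiplied by $p/3$ and $(p/3)^{3/2}$, respectively. Thus $\Psi(K)\le2\beta$ for all $p\ge3$.

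For $p=2$ we get $A\le1.141$ and $\Psi(K)\le2\beta+2.404\le2.85\beta$. Since $2.85\,\varphi(0)<1.14$, Proposition 2 completes the proof. □

PROOF OF THEOREM 2. Each $D_j$ is now continuous and vanishes on the diagonal. So $t\in L$ implies $t'D_j\equiv0$ for all $j$, and therefore $L=\{0\}$. Proposition 2 and (3) give the upper bound.

For the lower bound, let $\psi(x)=(1-|x-1/2|/\vartheta)_+-\vartheta$ with $0<\vartheta<1/2$. Take $\psi(x_1)\psi(x_2)/\|\psi\|_2^2$ as the first component $R_1$, and (2) as the others. As $\vartheta\to0$, we have $E|R_1|^3\to\infty$ and $ER_1^3/\beta\to1$. Approximating the slab $\{0\le w_1\le\sqrt3\}$ by compact convex sets in Proposition 2 gives $\lim_n\sqrt n\,\Delta_n\ge s^*\varphi(0)ER_1^3$. □

**3. Moment inequalities.** We need three facts about the additive part of a product.

LEMMA 1. *Let $g=\prod_jg_j(x_j)$ with $|g_j|=1$ and $m=|Eg|>0$. Put $\rho=\|\Pi g\|_2$ and $U=\operatorname{Re}g$. Then:*

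(a) *$\rho^2\ge m^2(1-2\log m)$ and $\|g-\Pi g\|_2\le\sqrt2\,(1-m)$;*

(b) *$\{\operatorname{Re}(zEg)\}^2\le\rho^2E\{\operatorname{Re}(zg)\}^2$ for every complex $z$;*

(c) *$\|U-\Pi U\|_2^2\ge(\gamma/3)\operatorname{Var}U$, where $\gamma=1-(\rho^2+m^2)^2/(4m^2)$.*

PROOF. Put $u_j=Eg_j$, $w_j=|u_j|^{-2}-1$ and $w=\sum_jw_j$. Then $m^{-2}=\prod_j(1+w_j)$ and $\rho^2=m^2(1+w)$.

(a) The first claim follows from $w_j\ge\log(1+w_j)$. For the second, use $\|g-\Pi g\|_2^2=1-\rho^2$ and the bound $\log(1+v)\ge v-v^2/2$ with $v=1/m-1$.

(b) After absorbing phases into $z$ and rescaling, we may assume that $u_j>0$ and $|z|=1$. The numbers $\zeta_j=Eg_j^2$ satisfy

$$|\zeta_j-u_j^2|=|E(g_j-u_j)^2|\le1-u_j^2 .$$

This is equivalent to $|1-\zeta_j|^2\le w_j(1-|\zeta_j|^2)$. As in Julia's lemma on horodiscs, the parameters $w_j$ add under multiplication, since by the Cauchy–Schwarz inequality

$$|1-\zeta_1\zeta_2|^2\le(|1-\zeta_1|+|\zeta_1||1-\zeta_2|)^2\le(w_1+w_2)(1-|\zeta_1\zeta_2|^2).$$

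By induction, $|Eg^2-(1+w)^{-1}|\le w/(1+w)$. Therefore

$$2E\{\operatorname{Re}(zg)\}^2=1+\operatorname{Re}(z^2Eg^2)\ge\frac{1+\operatorname{Re}z^2}{1+w}=\frac{2m^2(\operatorname{Re}z)^2}{\rho^2}.$$

(c) Let $N$ be a random subset of $\{1,\dots,d\}$ that omits each $j$ independently with probability $|u_j|^2$. For every set $J$ of inputs,

$$\rho_J^2:=\Big\|\Pi\prod_{k\in J}g_k\Big\|_2^2=P(|N\cap J|\le1).$$

For $J=\{j\}^c$ this equals $m^2(1+w_j)(1+w-w_j)$, which is at most $m^2(2+w)^2/4=1-\gamma$.

Reveal the inputs in some order, and let $J(j)$ be the set revealed before $j$. The martingale difference of $U$ at input $j$ has the form $\delta_j=\operatorname{Re}\{z_j(x_j)\prod_{k\in J(j)}g_k\}$. Its conditional mean given $x_j$ is the main effect $U_j=E(U\mid x_j)-EU$. Applying (b) conditionally on $x_j$ gives

$$\operatorname{Var}U=\sum_jE\delta_j^2\ge\sum_jEU_j^2/\rho_{J(j)}^2 .$$

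In a uniformly random order, two given inputs both precede $j$ with probability $1/3$. So the average of $\rho_{J(j)}^2$ over orders is at most $1-\gamma/3$. By Jensen's inequality, $\sum_jEU_j^2\le(1-\gamma/3)\operatorname{Var}U$, which is (c). □

PROOF OF PROPOSITION 1. Assume that $h=h(\nu)>0$. Put $\xi=\nu'R$, $t=2\pi/h$ and $g=e^{it\xi}$. Then $E\xi^2=1$, $\Pi\xi=0$ and $g$ is a product. We use the notation of Lemma 1 and set $u=t^{-1}E(\xi\sin t\xi)$.

The elementary inequality $z\sin z\ge z^2-|z|^3/\pi$ bounds $u$ from below. The identity $E\xi g=E\xi(g-\Pi g)$ and Lemma 1(a) bound it from above, the second bound of that lemma being trivial when $m=0$. Thus

$$1-2b/h\le u\le\sqrt2\,t^{-1}(1-EU).\tag{5}$$

Suppose that $h>4b$. Then $Y=4\xi/h$ satisfies $E|Y|^3<EY^2$, and $g=e^{i\pi Y/2}$. Lemma 2 (see Appendix) gives

$$2EU>1.79\,\|g-iY\|_2^2,\qquad 2EU>\|g-iY\|_2^2+0.92\,EU^2 .\tag{6}$$

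In particular, $m\ge EU>0$. Since $\Pi(g-iY)=\Pi g$, we also have

$$\|g-iY\|_2^2\ge\rho^2+\|U-\Pi U\|_2^2 .\tag{7}$$

Hence $\rho^2<1.118\,EU\le1.118\,m$, and Lemma 1(a) yields $m(1-2\log m)<1.118$. The left side is concave in $m$ and exceeds $1.118$ at $0.385$ and at $0.86$. This leaves two cases.

First suppose that $m>0.86$. As $m^2(1-2\log m)$ is increasing, we get $\rho^2>0.86\times1.118$, and so $1-EU<0.14$. Also $1-EU\le t^2/2$. Using the geometric mean of these two bounds in (5) gives $1/2<u\le\sqrt{0.14}$, which is false.

Next suppose that $m<0.385$. Then $\rho^2<0.431$ and $\gamma>1-(1.503)^2/4>0.435$. By Lemma 1(b), $\operatorname{Var}U\ge(1-\rho^2)EU^2$. Lemma 1(c) therefore gives $\|U-\Pi U\|_2^2\ge0.08\,EU^2$. Combining (6), (7) and Lemma 1(b), we obtain

$$2EU>\rho^2+EU^2\ge2\rho\|U\|_2\ge2EU,$$

which is again false. This proves that $h\le4b$.

For the second inequality we use $4(1-\cos z)\le z^2+z\sin z$. This follows by integrating the classical bound $3\sin z\le z(2+\cos z)$, valid for $z\ge0$. By (5),

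$$u\le\frac{\pi}{\sqrt2\,h}(1+u).$$

Let $u_0=1-2b/h$, which we may assume to be positive. We have $u_0\le u$ by (5), and $u_0\le1/2$ by the first inequality. Hence

$$h-2b=hu_0\le\frac{\pi(1+u_0)}{\sqrt2}\le\frac{3\pi}{2\sqrt2}<\frac{10}3.\qquad\square$$

REMARK. The usual proof of von Mises's inequality bounds the first absolute moment by a multiple of the variance. That route is closed when $d$ is large. If $f$ is the indicator of $[0,1/2]^d$, then $f$ is integer valued and $ER^2\le2^{-d}$, whereas $E|R|$ is of order $2^{-d}\sqrt d$.

**4. Lattice effects on convex sets.** Let $S=\sum_if(X_i)$, and let $G$ be an independent centered normal vector with the same covariance matrix. Recall that $n^{-1}\operatorname{Cov}S\to I$.

PROOF OF PROPOSITION 2. *Smoothing.* Fix $0<\varepsilon<1/4$. Let $V$ be an independent random vector with $P(\|V\|>\varepsilon)\le\varepsilon$, whose density $v$ is a Schwartz function with $\hat v$ of compact support. Put

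$$\tilde\Delta_n=\sup_K|P(S+V\in\sqrt nK)-P(G+V\in\sqrt nK)|,$$

where it suffices to consider compact convex $K$. The standard comparison of a convex set with its inner and outer parallel sets [see Bhattacharya and Ranga Rao (1976)] gives, for large $n$,

$$\tilde\Delta_n\le\Delta_n\le(1-2\varepsilon)^{-1}(\tilde\Delta_n+c\varepsilon n^{-1/2}),\tag{8}$$

with $c$ depending only on $p$.

Take $\delta$ from Lemma 3 (see Appendix). Let $\eta$ be smooth, equal to 1 near the origin and supported in $\{\|t\|\le\delta/2\}$. Define $\kappa_\lambda$ by $\hat\kappa_\lambda(t)=\hat v(\lambda+t)\eta(t)$. Then

$$v(z)=\sum_{\lambda\in L}e^{-i\lambda'z}\kappa_\lambda(z)+v_*(z),$$

where the sum is finite and the support of $\hat v_*$ avoids $L$. Insert this into the densities $Ev(z-S)$ and $Ev(z-G)$. By Lemma 3(b), $v_*$ contributes $O(n^{-1})$ in $L^1$ to the first. By (12) below, every term except $\kappa_0$ contributes an exponentially small amount to the second.

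We treat $\kappa_0$ by Lemma 4, applied to a fixed multiple of $H(s)=\int_{\sqrt nK}\kappa_0(z-s)\,dz$. Since $\int\kappa_0=1$, we obtain, uniformly in $K$,

$$\begin{aligned}&\sqrt n\,\{P(S+V\in\sqrt nK)-P(G+V\in\sqrt nK)\}\\&\quad=-\frac16E\int_K(R'\nabla)^3\varphi_p+\sqrt n\sum_{\lambda\ne0}\int_Ke^{-i\sqrt n\lambda'w}q_{n,\lambda}(w)\,dw+o(1),\end{aligned}\tag{9}$$

where $q_{n,\lambda}(w)=n^{p/2}E[e^{i\lambda'S}\kappa_\lambda(\sqrt nw-S)]$. Together with (8), this proves the assertion for $L=\{0\}$.

*The amplitudes.* In general, take a subsequence realizing $\limsup\sqrt n\,\tilde\Delta_n$, and sets $K_n$ that attain $\tilde\Delta_n$ to within $1/n$. We may assume that $Ee^{i\lambda'(S+V)}$ converges to a limit $c_\lambda$ for each $\lambda\in L$.

Since $e^{i\lambda'f}$ is a product, $e^{i\lambda'S}$ is a function of $Z=(Z_{jk})$ alone. By the Efron–Stein inequality,

$$\operatorname{Var}E(e^{it'S/\sqrt n}\mid Z)\le\frac{\|t\|^2}2\sum_jE\|f(X_1)-f(X_1^{(j)})\|^2\to0,$$

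where $X_1^{(j)}$ is $X_1$ with its $j$th coordinate redrawn within its stratum. With (1), this gives $\hat q_{n,\lambda}(t)\to c_\lambda e^{-\|t\|^2/2}$.

The functions $|q_{n,\lambda}|$ are tight. By Lemma 3(a), the $q_{n,\lambda}$ and their first two derivatives are bounded in $L^1$. By the Kolmogorov–Riesz theorem, $q_{n,\lambda}\to c_\lambda\varphi_p$ in $L^1$. The gradients also converge in $L^1$, by Landau's inequality $\|\partial q\|_1^2\le4\|q\|_1\|\partial^2q\|_1$.

If a set $\Gamma$ meets every line in at most two intervals, integration by parts in the direction of $\lambda$ gives

$$\sqrt n\,\Big|\int_\Gamma e^{-i\sqrt n\lambda'w}q(w)\,dw\Big|\le4\|\lambda\|^{-1}\|\nabla q\|_1 .\tag{10}$$

So $q_{n,\lambda}$ may be replaced by $c_\lambda\varphi_p$ in (9). We may also intersect $K_n$ with the ball of radius $r$, at a cost that tends to zero as $r\to\infty$, uniformly in $n$. To see this, apply (10) to the discarded part, with $q$ equal to $\varphi_p$ outside the ball and constant inside it. By Blaschke's selection theorem, we may then assume that $K_n$ converges to a compact convex set $K$, the case of empty $K_n$ being trivial. The first term on the right of (9) converges to a limit of modulus at most $\varphi(0)E[\|R\|^3s(R/\|R\|)]$.

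*The faces.* Group the remaining terms of (9) according to the line $\mathbb R\nu$ that contains $\lambda$. Fix one such line and let $h=h(\nu)$. Let $Q$ be the real trigonometric polynomial of period $h$ and mean zero such that

$$Q'(x)=\sum_{k\ne0}c_{2\pi k\nu/h}\,e^{-2\pi ikx/h}.$$

The function $(1+Q')/h$ is the limit of the densities of $\nu'(S+V)$ modulo $h$, so $Q'\ge-1$. Thus $Q(x+y)\ge Q(x)-y$ and $Q(x-y)\le Q(x)+y$ for $y\ge0$. Averaging over $y\in[0,h]$ gives $|Q|\le h/2$.

Let $[\alpha_n(y),\omega_n(y)]$ and $[\alpha(y),\omega(y)]$ be the sections of $K_n$ and $K$ in the direction $\nu$. Integration by parts and (10) show that the line contributes

$$\int\{Q(\sqrt n\,\omega_n)\varphi(\omega_n)-Q(\sqrt n\,\alpha_n)\varphi(\alpha_n)\}\varphi_{p-1}(y)\,dy+O(n^{-1/2}).\tag{11}$$

The integral is over the projection of $K_n$ on $\nu^\perp$, which converges in measure to that of $K$. In the interior of the latter, the concave functions $\omega_n$ converge to $\omega$. Hence $\nabla\omega_n\to\nabla\omega$ almost everywhere and locally boundedly.

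If $Q_1$ is a bounded primitive of $Q$, then

$$Q(\sqrt n\,\omega_n)\nabla\omega_n=n^{-1/2}\nabla\{Q_1(\sqrt n\,\omega_n)\}\to0$$

in the sense of distributions. So every weak-star limit of $Q(\sqrt n\,\omega_n)$ vanishes almost everywhere outside $\{\nabla\omega=0\}$. By concavity, that set is contained in the projection of $F_\nu$. The same reasoning applies to $\alpha_n$ and $F_{-\nu}$. Therefore the modulus of (11) has upper limit at most $\varphi(0)h(a_\nu+a_{-\nu})$. When $p=1$, this bound follows at once from $|Q|\le h/2$.

Sum over the finitely many lines, let $r\to\infty$, and then let $\varepsilon\to0$ in (8). □

## APPENDIX

LEMMA 2. *For real $y$, let*

$$\Lambda=2\cos(\pi y/2)+\pi(|y|^3-y^2),\qquad J=|e^{i\pi y/2}-iy|^2 .$$

*Then $\Lambda\ge1.79J$ and $\Lambda\ge J+0.92\cos^2(\pi y/2)$.*

PROOF. All these functions are even, so let $y=1+x\ge0$ and $z=\pi x/2$. Then $\cos^2(\pi y/2)=\sin^2z$ and

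$$\Lambda=2(z-\sin z)+\pi x^2(2+x),\qquad J=x^2+2(1+x)(1-\cos z).$$

For $x\ge0$, we have $J+\sin^2z\le x^2\{1+\pi^2(2+x)/4\}\le\Lambda$. Moreover, $\Lambda-1.79J$ vanishes at $x=0$ and has derivative

$$(4\pi-3.58)x+3\pi x^2-(3.58-\pi)(1-\cos z)-1.79\pi(1+x)\sin z\ge0.15x+0.05x^2 .$$

For $x=-s$ with $0<s\le1$, the alternating Taylor series give

$$\begin{aligned}\Lambda/s^2&\ge6.283-4.434s+0.15s^3,\\ J/s^2&\le1+(1-s)(2.468-0.465s^2),\\ |\sin z|/s&\le1.571-0.566s^2 .\end{aligned}$$

The first claim follows because $1.79(3.468-2.468s)\le6.283-4.434s$. For the second,

$$\begin{aligned}(\Lambda-J-0.92\sin^2z)/s^2&\ge0.544-1.966s+2.101s^2-0.315s^3-0.295s^4\\&\ge(s-0.63)^2(1.33-0.7s-0.3s^2)\ge0.\qquad\square\end{aligned}$$

LEMMA 3. *There is a $\delta>0$, smaller than the distance between any two points of $L$, with the following property. Let $\kappa$ be a Schwartz function such that $\hat\kappa$ has compact support.*

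(a) *If the support lies in $\{\|t\|\le\delta\}$, then for fixed $k,m\ge0$ and $\lambda\in L$,*

$$\int\big\|E[e^{i\lambda'S}\nabla^k\kappa(z-S)\mid X_1,\dots,X_m]\big\|\,dz\le cn^{-k/2}.$$

(b) *If the support avoids $L$, then $\int|E\kappa(z-S)|\,dz=O(n^{-1})$.*

PROOF. We use the familiar device of independent swaps within pairs. Arrange $X_{m+1},X_{m+2},\dots$ in consecutive pairs, taking $m=0$ in (b). Let $D^{(l)}$ be the value of $D_j$ at the $l$th pair, where $j\equiv l\pmod d$. Fix finitely many open balls centered in $\mathscr D$.

Given the first $i$ points, the next pair is uniform on a subset of $[0,1]^{2d}$ whose complement has measure at most $d(2i+1)/n$. So, while $i/n$ is small, each ball is hit with conditional probability at least $c$ at one of every $d$ consecutive steps. By comparison with a binomial law, each ball contains at least $cn$ of the $D^{(l)}$, except on an event of conditional probability $O(e^{-c'n})$. On that event we use the trivial bound $\|\nabla^k\kappa\|_1$.

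Now exchange the designated coordinate within each pair, independently and with probability $1/2$. This preserves both the conditional law of the sample and the value of $e^{i\lambda'S}$. Condition on the original sample, and on the exchanges for which $D^{(l)}$ lies in none of the balls. The new sum is then a translate of a vector with characteristic function $\chi(t)=\prod_l\cos(t'D^{(l)}/2)$, where only the $D^{(l)}$ in the balls appear. We use the standard bound

$$\|q\|_1\le c\sum_{|\alpha|\le p+1}\|\partial^\alpha\hat q\|_1 .\tag{12}$$

For (a), take small balls around a basis contained in $\mathscr D$, so that $\sum_l(t'D^{(l)})^2\ge cn\|t\|^2$. If $\delta$ is small, then on $\{\|t\|\le\delta\}$ the function $\log\chi$ has gradient $O(n\|t\|)$ and higher derivatives $O(n)$. Hence $|\partial^\alpha\chi(t)|\le cn^{|\alpha|/2}e^{-c'n\|t\|^2}$ there. Apply (12) after rescaling by $\sqrt n$.

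For (b), compactness lets us choose the balls so that, for each $t$ in the support of $\hat\kappa$, the bound $|\cos(t'D/2)|\le1-c$ holds for all $D$ in one of them. Then $|\partial^\alpha\chi(t)|\le cn^{|\alpha|}e^{-c'n}$ on that support, and (12) applies. □

Let $\mathscr H$ be the class of smooth functions $H$ with $|H|\le1$ whose distributional Fourier transforms are supported in $\{\|t\|\le\delta/2\}$. The next proof combines a coupling in the manner of Bolthausen (1984) and Loh (1996) with the successive decoupling of Tikhomirov (1980).

LEMMA 4. *Uniformly in $H\in\mathscr H$, with $R$ independent of $G$,*

$$EH(S)=EH(G)+\frac n6E(R'\nabla)^3H(G)+o(n^{-1/2}).$$

PROOF. *The coupling.* Start with the given sample and $A_0=\{1\}$. For $k=1,2,3$, construct sample $k$ from sample $k-1$ as follows.

1. Independently for each $j$, choose a permutation $\tau_j$ whose restriction to $A_{k-1}$ is a uniform injection into $\{1,\dots,n\}$ and which fixes all indices outside $A_{k-1}\cup\tau_j(A_{k-1})$.
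2. For all $i$ and $j$, move the $j$th coordinate of point $i$ to point $\tau_j(i)$.
3. Put $A_k=A_{k-1}\cup\bigcup_j\tau_j(A_{k-1})$. Redraw all coordinates of the points indexed by $A_k$ within their strata.

Let $S_k$ be the sum of $f$ over sample $k$, so that $S_0=S$. Put $d_k=S_{k-1}-S_k$ and $\xi=f(X_1)$. Let $\mathscr G_k$ be generated by the auxiliary choices up to stage $k$ and by the original points indexed by $A_k$. Then $\xi,d_1,\dots,d_k$ are $\mathscr G_k$-measurable.

Given $\mathscr G_{k-1}$, the known strata move to uniform positions and are resampled, while the others remain in uniform order. Thus $S_k$ has the law of $S$ and is independent of $\mathscr G_{k-1}$. Also $|A_k|\le(d+1)^k$, and every point is uniform given the auxiliary permutations. So, with $T=\|\xi\|+\sum_k\|d_k\|$, the variables $T^3$ are uniformly integrable in $n$.

Let $W_u=uS+(1-u^2)^{1/2}G$ for $0\le u\le1$. We claim that, for every fixed $k$ and every $\mathscr G_3$-measurable $z$,

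$$\|E[\nabla^kH(W_u+z)\mid\mathscr G_3]\|\le cn^{-k/2}.\tag{13}$$

For $u<1/2$, differentiate the density of $G$. For $u\ge1/2$, condition on $G$ and note that $s\mapsto H(us+z_0)$ belongs to $\mathscr H$ for every $z_0$. Members of $\mathscr H$ are unchanged by convolution with a fixed even $\kappa$ such that $\hat\kappa=1$ near $\{\|t\|\le\delta/2\}$. Lemma 3(a) and the exchangeability of the points then give (13).

*The expansion.* For a smooth function $F$, we have $E[SF(S)]=nE[\xi\{F(S_0)-F(S_1)\}]$. Expand $F(S_0)$ about $S_1$ and $\nabla F(S_1)$ about $S_2$, with integral remainders. Then move the arguments of all second derivatives to $S_3$. By independence,

$$E[SF(S)]=nE(\xi d_1')\,E\nabla F(S)+nE\big[\xi\,d_1'\{E\nabla^2F(S)\}(\tfrac12d_1+d_2)\big]+\mathcal E,\tag{14}$$

where $\mathcal E$ is the error caused by the last move. It vanishes when $F$ is linear or quadratic. These two cases identify the coefficients in (14) as the second moments of $S$ and one half of its third moments. In particular, the third moments of $S$ are $O(n)$.

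Let $H^{(r)}$ be a partial derivative of $H$ of order $r$. Apply (14) to the components of $s\mapsto E\nabla H^{(r)}(us+(1-u^2)^{1/2}G)$. By (13),

$$\|\mathcal E\|\le cn\cdot n^{-(r+3)/2}E[T^3\min(1,Tn^{-1/2})]=o(n^{-(r+1)/2}).$$

Let $\tilde S$ be an independent copy of $S$. Gaussian integration by parts cancels the second moment term and leaves

$$\frac d{du}EH^{(r)}(W_u)=\frac{u^2}2E(\tilde S'\nabla)^3H^{(r)}(W_u)+o(n^{-(r+1)/2}),$$

uniformly in $u$. With $r=3$, this gives $E\nabla^3H(W_u)=E\nabla^3H(G)+O(n^{-2})$. With $r=0$, it then gives

$$EH(S)-EH(G)=\tfrac16E(\tilde S'\nabla)^3H(G)+o(n^{-1/2}).$$

*The third moments.* By polarization, it remains to show that $n^{-1}ES^3\to ER^3$ for real centered $f\in L^3$. By (14),

$$n^{-1}ES^3=E[\xi d_1(d_1+2d_2)].$$

This cubic form in $f$ is Lipschitz on bounded subsets of $L^3$, uniformly in $n$. Replacing $f$ by $f-\Pi_nf$ does not change $S$, and $f-\Pi_nf\to R$ in $L^3$. We may therefore assume that $f=R$. By density, we may further assume that $R$ is a finite sum of products $\prod_{j\in J}\psi_j(x_j)$ of bounded centered functions, each with $|J|\ge2$.

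Different coordinates of the sample are independent, and $E[\psi_j(X_{2j})\mid X_{1j}]=O(n^{-1})$. Hence $E[R(X_1)^2R(X_2)]=O(n^{-2})$. In each term of $E[R(X_1)R(X_2)R(X_3)]$, a coordinate that occurs once, twice or three times contributes a factor $0$, $O(n^{-1})$ or $O(n^{-2})$, respectively. There are at least six occurrences, so this expectation is $O(n^{-3})$. Thus $ES^3=nER^3+O(1)$. □
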